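\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\eff}{\mathit{eff}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\tri}{\mathit{tri}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\holds}{\mathit{holds}}
\newcommand{\happens}{\mathit{happens}}
\newcommand{\dness}{\mathit{direct\_ness}}
\newcommand{\ness}{\mathit{ness}}
\newcommand{\actual}{\mathit{actual}}
\newcommand{\rhh}{\mathit{r\_hh}}

\title{Actual Causes as Paths: a Short Proof of When the ASP Implementation of the NESS Test Is Sound and Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
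Sarmiento, Bourgne, Inoue, Cavalli, and Ganascia translate a formalisation of Wright's NESS test into answer set programming, and state that the translation is sound and complete. We give a short proof, by showing that the definitions and the program describe the paths of the same graph. As their proof also requires, formulas and triggering conditions are in subsumption minimal disjunctive normal form, and only exogenous events are traced back to earlier causes. The result depends on one point of interpretation. It holds in every such setting if the clauses of the definition are kept as printed and causes precede effects, so that part of a sufficient condition may be assigned no event. Under a stricter reading, suggested by the authors' commentary, their statement is false. For that reading we prove that completeness remains true, and that soundness holds for all such formulas exactly on the traces that avoid one pattern of overlapping concurrent effects.
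\end{abstract}

\section{Introduction}

Our aim is to make the correctness of a causal reasoner easy to check. The reasoner is the answer set program of \citet{source}, which supplies causal relations to a framework for ethical decision-making. It implements the definitions of \citet{prima}, which adapt to an action language the NESS test of \citet{wright}: a cause is a necessary element of a sufficient set of actual conditions. The main result of \citet[Theorems~1--3]{source} is that the program computes exactly the direct NESS-causes, the NESS-causes, and the actual causes. Later work builds on this implementation \citep{munro}, and we know of no proof other than the original one.

That proof treats literals, conjunctions, and disjunctive normal forms (DNF) in turn. Each shape receives a characterisation, a completeness proposition, and a soundness proposition, and causal chains are handled after these nine propositions. We use two. The first identifies causes with paths in a graph, for formulas of any shape and without reference to the program. The second says that the program computes these paths when the formulas involved are minimal DNFs. Sufficient sets appear only in the first proposition, and normal forms only in the second. No result of the original paper is assumed. In particular we verify its event motor, whose correctness the original proof takes for granted.

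The scope of the result needs care. We make explicit two conditions on which the original proof relies: triggering conditions are minimal DNFs, and only exogenous events are traced back. The statement fails without them. Moreover, the definition of a direct NESS-cause has a \emph{plain} and a \emph{strict} reading. Under the plain one we prove all three equivalences with no further restriction (Theorem~\ref{thm:main}). Under the strict one they cannot be proved, since two concurrent actions give a counterexample, and we determine the traces on which they hold (Theorem~\ref{thm:strict}).

Section~\ref{sec:language} recalls the action language. Section~\ref{sec:causality} gives the causal definitions and their description by paths. Section~\ref{sec:program} presents the program and states the theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Action Language Semantics}
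\label{sec:language}

We work in the language of \citet{source}. There is a finite set $\mathbb F$ of fluents. A literal is a fluent $f$ or its negation $\neg f$, and $\overline L$ is the set of complements of the literals in $L$. A set of literals is \emph{coherent} if it contains no complementary pair. It is a \emph{state} if it contains exactly one of $f,\neg f$ for each $f$.

Formulas are built from literals with $\wedge$ and $\vee$, and $\top$ is the empty conjunction. We put $L\vDash l$ iff $l\in L$, and extend $\vDash$ to the connectives as usual. Satisfaction is thus preserved when $L$ grows. A \emph{term} is a conjunction of literals, which we also view as a set. A \emph{minimal DNF} is a disjunction of one or more terms, none of which contains another. Every subsumption minimal DNF in the sense of the original paper is of this kind.

The finite set of events consists of actions $\mathbb A$ and exogenous events $\mathbb U$, and carries a strict partial order $>$ of priority. An event $e$ has a precondition $\pre(e)$, which is a formula, and a set of literals $\eff(e)$, its effects. For $u\in\mathbb U$, the triggering condition $\tri(u)$ is $\pre(u)$. For a set $D$ of events, let $\eff(D)=\bigcup_{e\in D}\eff(e)$ and
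\[
L\triangleright D=\bigl(L\setminus\overline{\eff(D)\setminus L}\bigr)\cup\bigl(\eff(D)\setminus L\bigr).
\]
We say that $D$ \emph{adds} the literals of $\eff(D)\setminus L$ and \emph{deletes} their complements. If $L$ is a state, so is $L\triangleright D$.

These data, with an initial state $S_0$ and the time points $\mathbb T=\{-1,0,\dots,N\}$, form a context $\kappa$. A scenario $\sigma\subseteq\mathbb A\times\mathbb T$ records what the agents choose to do. The pair $\chi=(\sigma,\kappa)$ is a \emph{causal setting}.

\begin{definition}[trace]\label{def:trace}
Let $S_{-1}=\varnothing$ and $E_{-1}=\{\mathit{ini}_l : l\in S_0\}$, where $\mathit{ini}_l$ is a special event with the single effect $l$. For $t\ge0$, an event $e\in\mathbb A\cup\mathbb U$ is triggered at $t$ if $S_t\vDash\pre(e)$ and either $e\in\mathbb U$ or $(e,t)\in\sigma$. The trace of $\chi$ is given by
\[
e\in E_t\iff e\text{ is triggered at $t$ and no $e'\in E_t$ has }e'>e,
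\qquad S_{t+1}=S_t\triangleright E_t .
\]
\end{definition}

The equivalence gathers the validity conditions of \citet[Definitions~6 and~7]{source}, the agents' volition being given by $\sigma$. It determines $E_t$ by recursion along $>$. An \emph{occurrence} is a pair $(e,t)$ with $e\in E_t$, and it is \emph{exogenous} if $e\in\mathbb U$. For a set $C$ of occurrences we write $C(t)=\{e:(e,t)\in C\}$. From here on $\chi$ is fixed, and $s$ ranges over $\{0,\dots,N\}$.

\section{Actual Causality}
\label{sec:causality}

The next three definitions are Definitions~9--11 of \citet{source}, with their tacit conventions written out. A \emph{backing} of a formula $\psi$ is an inclusion-minimal coherent set $W$ of literals with $W\vDash\psi$.

\begin{definition}[direct NESS-causes]\label{def:direct}
Let $S_s\vDash\psi$. A set $C$ of occurrences is a sufficient set of direct NESS-causes of $(\psi,s)$, written $C\rightsquigarrow(\psi,s)$, if there are a backing $W$ of $\psi$, a partition of $W$ into blocks $W_1,\dots,W_k$, and times $t_1>\dots>t_k$ such that:
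\begin{itemize}
\item[\textup{(D1)}] for each $i$, $W_i\subseteq S_{t_i}\triangleright C(t_i)$, and no proper subset of $C(t_i)$ has this property;
\item[\textup{(D2)}] $W_i\subseteq S_t$ whenever $t_i<t\le s$;
\item[\textup{(D3)}] every member of $C$ occurs at one of the times $t_i$;
\item[\textup{(D4)}] all $t_i$ are at most $s$, and $C(s)=\varnothing$.
\end{itemize}
The members of such sets are the direct NESS-causes of $(\psi,s)$.
\end{definition}

Clauses (D1)--(D3) are the printed ones. Clause (D4) expresses that causes precede their effects, which the original proofs invoke although the definition does not say it. Some such clause is needed, since otherwise an event at time $s$ that makes $q$ true would be a cause of $(p\vee q,s)$ whenever $p\in S_s$.

We call Definition~\ref{def:direct} the \emph{plain reading}. It allows $C(t_i)=\varnothing$ for a block that is already true, in particular at $t_i=s$. A sufficient set may therefore leave part of its backing, or all of it, unexplained. \citet{source} comment that minimality implies $W_i\not\subseteq S_{t_i}$, but this follows only when $C(t_i)\neq\varnothing$. The \emph{strict reading} turns their comment into a requirement: for every $i$, $t_i<s$ and $W_i\not\subseteq S_{t_i}$. Either reading carries over to the next two definitions.

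\begin{definition}[NESS-causes]\label{def:ness}
A set $C'$ of occurrences is a sufficient set of NESS-causes of $(\psi,s)$ if there is $C\rightsquigarrow(\psi,s)$, with times $t_1,\dots,t_k$, such that one of the following holds.
\begin{itemize}
\item $C'=C$.
\item The set $R=C\setminus C'$ consists of exogenous occurrences, and $C'\setminus C=D_1\cup\dots\cup D_k$. Here $D_i=\varnothing$ if $R(t_i)=\varnothing$, and otherwise $D_i$ is a sufficient set of NESS-causes of $\bigl(\bigwedge_{u\in R(t_i)}\tri(u),\,t_i\bigr)$.
\end{itemize}
The members of such sets are the NESS-causes of $(\psi,s)$.
\end{definition}

\begin{definition}[actual causes]\label{def:actual}
The actual causes of an exogenous occurrence $(u,t)$ are the NESS-causes of $(\tri(u),t)$.
\end{definition}

The restriction to exogenous occurrences comes from the original paper. Its discussion of Definition~10 ends causal chains at actions and at the events $\mathit{ini}_l$, and its proof of Theorem~3 treats the effect as exogenous. The restriction cannot be dropped, because the program never derives an actual cause of an action.

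We now describe the same relations without sufficient sets.

\begin{definition}[causal graph]\label{def:graph}
Let $x=(e,t)$ be an occurrence.
\begin{itemize}
\item $x$ \emph{establishes} $l$ at $s$ if $t<s$, $l\in\eff(e)\setminus S_t$, and $l\in S_{t+1}\cap\dots\cap S_s$.
\item $x$ \emph{supports} $(\psi,s)$ if it establishes at $s$ a literal of some backing $W\subseteq S_s$ of $\psi$.
\end{itemize}
The causal graph has the occurrences as vertices, and an arc $x\to(u,t')$ whenever $(u,t')$ is exogenous and $x$ supports $(\tri(u),t')$. We say that $x$ \emph{leads to} $(\psi,s)$ if some path, possibly of length zero, goes from $x$ to an occurrence that supports $(\psi,s)$.
\end{definition}

Time increases along arcs, so an occurrence that leads to $(\psi,s)$ is earlier than $s$.

These notions have precedents. Establishing a literal is a version of the causal link of planning \citep{mcallester}. For a minimal DNF, support is the condition found in Propositions~1--3 of \citet{source}, and minimal terms play a similar part in database causality \citep{meliou}. \citet{beckers} defines NESS-causation in structural equations by chains of direct NESS-causes, and \citet{munro} mention the chaining step for the present definitions. What has to be proved is that the recursion on sets in Definition~\ref{def:ness} yields exactly the paths.

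\begin{proposition}[causes are paths]\label{pro:paths}
Under the plain reading, for every formula $\psi$, the direct NESS-causes of $(\psi,s)$ are the occurrences that support it, and its NESS-causes are the occurrences that lead to it.
\end{proposition}

\begin{example}[pollution]\label{ex:pollution}
In the running example of \citet{source}, the actions $\mathit{prod}_s$ and $\mathit{prod}_m$ release the wastewaters $w_s$ and $w_m$. The condition $w_s\vee(w_m\wedge t_{os})$ triggers a discharge $\mathit{dis}_w$, whose effect triggers a plant fault $\mathit{fau}_p$, whose effect is the damage $d$. Only $t_{os}$ is true initially. If both actions are performed at time $0$, the occurrences leading to $(d,3)$ are
\[
(\mathit{prod}_s,0),\ (\mathit{prod}_m,0),\ (\mathit{ini}_{t_{os}},-1)\ \longrightarrow\ (\mathit{dis}_w,1)\ \longrightarrow\ (\mathit{fau}_p,2).
\]
If $\mathit{prod}_m$ is postponed to time $1$, the only arc into $(\mathit{dis}_w,1)$ comes from $(\mathit{prod}_s,0)$, and $\mathit{prod}_m$ is preempted.
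\end{example}

\begin{example}[the two readings differ]\label{ex:overlap}
Let $p$ and $q$ be false initially, and let two actions occur at time $0$, with $\eff(a)=\{p\}$ and $\eff(b)=\{p,q\}$. Then $(a,0)$ supports $(p\wedge q,1)$. Under the strict reading, however, the only possible block is $\{p,q\}$ at time $0$, and \textup{(D1)} forces $C=\{(b,0)\}$. So $(a,0)$ is a direct NESS-cause under the plain reading only.
\end{example}

\section{Logic Program for Actual Causality}
\label{sec:program}

The program of \citet{source} is $\Pi(\chi)=\pi_{sce}(\sigma)\cup\pi_{con}(\kappa)\cup\pi_{\mathbb A}\cup\pi_{\mathbb C}$. The first two parts are facts describing $\chi$. They declare compound formulas through the predicates $\mathit{conj}$, $\mathit{disj}$, and $\mathit{in}$. We call a formula \emph{named} if it is a literal, $\top$, or so declared. Preconditions and their subformulas are named, and any other formula must be named before it can be queried. We write $\Pi(\chi)\vDash\rho$ if the atom $\rho$ is in every answer set.

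We display the ground rules, with times confined to $\mathbb T$ and $t\geq0$. The predicates that only describe the input, such as $\mathit{fluent}$, $\mathit{initially}$, and $\mathit{auto}$, are evaluated and appear as side conditions. We write $\neg f$ for $\mathit{neg}(f)$, and omit the arguments that merely repeat the precondition or effect of an event. An occurrence $(e,t)$ is identified with the term $o(e,t)$. Below, $f$ is a fluent, $l$ a literal, and $\varphi$ a named formula.

\subsection*{The Program $\pi_{\mathbb A}$}

The event motor evaluates formulas, selects the events that occur, and updates the state.
\begin{align}
\holds(f,0)&\leftarrow && f\in S_0\label{r:init}\\
\holds(\neg f,t)&\leftarrow\naf\holds(f,t)\label{r:neg}\\
\holds(\varphi,t)&\leftarrow\holds(\varphi_1,t),\dots,\holds(\varphi_m,t) && \varphi=\textstyle\bigwedge_j\varphi_j\\
\holds(\varphi,t)&\leftarrow\holds(\varphi_j,t) && \varphi=\textstyle\bigvee_j\varphi_j\label{r:or}\\
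\mathit{triggered}(e,t)&\leftarrow\holds(\pre(e),t) && e\in\mathbb U\text{ or }(e,t)\in\sigma\label{r:trig}\\
\mathit{overtaken}(e,t)&\leftarrow\mathit{triggered}(e,t),\ \happens(e',t) && e'>e\\
\happens(e,t)&\leftarrow\mathit{triggered}(e,t),\ \naf\mathit{overtaken}(e,t)\label{r:hap}\\
\mathit{apply}(e,t)&\leftarrow\happens(e,t)\label{r:apply}\\
\mathit{initiated}(e,f,t)&\leftarrow\mathit{apply}(e,t),\ \naf\holds(f,t) && f\in\eff(e)\\
\mathit{terminated}(e,f,t)&\leftarrow\mathit{apply}(e,t),\ \holds(f,t) && \neg f\in\eff(e)\\
\holds(f,t+1)&\leftarrow\mathit{initiated}(e,f,t)\\
\holds(f,t+1)&\leftarrow\holds(f,t),\ \bigl(\naf\mathit{terminated}(e,f,t)\bigr)_{e\in\mathbb A\cup\mathbb U}\label{r:frame}
\end{align}

\subsection*{The Program $\pi_{\mathbb C}$}

The causal motor has three groups of rules. The first concerns literals.
\begin{align}
\dness(o(\mathit{ini}_l,-1),h(l,0))&\leftarrow\qquad\qquad l\in S_0\label{r:start}\\
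\dness(o(e,t),h(f,t+1))&\leftarrow\mathit{initiated}(e,f,t)\\
\dness(o(e,t),h(\neg f,t+1))&\leftarrow\mathit{terminated}(e,f,t)\label{r:startend}\\
\mathit{inertia}(h(l,t),h(l,t+1))&\leftarrow\holds(l,t),\ \holds(l,t+1)\\
\dness(x,h(l,t+1))&\leftarrow\dness(x,h(l,t)),\ \mathit{inertia}(h(l,t),h(l,t+1))\label{r:carry}
\end{align}
The second concerns connectives.
\begin{align}
\rhh(h(\varphi_j,t),h(\varphi,t))&\leftarrow\holds(\varphi,t)\qquad\qquad\varphi=\textstyle\bigwedge_j\varphi_j\label{r:conj}\\
\rhh(h(\varphi_j,t),h(\varphi,t))&\leftarrow\holds(\varphi,t),\ \holds(\varphi_j,t)\qquad\qquad\varphi=\textstyle\bigvee_j\varphi_j\\
\dness(x,h(\varphi,t))&\leftarrow\dness(x,h(\varphi',t)),\ \rhh(h(\varphi',t),h(\varphi,t))\label{r:lift}
\end{align}
The third builds chains.
\begin{align}
\ness(x,h(\varphi,t))&\leftarrow\dness(x,h(\varphi,t))\label{r:base}\\
\ness(x,h(\varphi,t))&\leftarrow\actual(x,y),\ \ness(y,h(\varphi,t))\label{r:chain}\\
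\actual(x,o(u,t))&\leftarrow\ness(x,h(\tri(u),t)),\ \happens(u,t)\qquad\qquad u\in\mathbb U\label{r:actual}
\end{align}

\begin{proposition}[the program computes paths]\label{pro:program}
$\Pi(\chi)$ has exactly one answer set $M$. Let $\psi$ be a named minimal DNF. Then:
\begin{itemize}
\item[\textup{(i)}] $\dness(x,h(\psi,s))\in M$ iff $x$ supports $(\psi,s)$.
\end{itemize}
If $\tri(u)$ is a minimal DNF for every $u\in\mathbb U$, then also:
\begin{itemize}
\item[\textup{(ii)}] $\ness(x,h(\psi,s))\in M$ iff $x$ leads to $(\psi,s)$;
\item[\textup{(iii)}] $\actual(x,y)\in M$ iff the causal graph has a path of positive length from $x$ to $y$.
\end{itemize}
\end{proposition}

The two propositions together give Theorems~1--3 of \citet{source}. Their assumptions that $\psi$ is satisfiable and tautology free are not needed.

\begin{theorem}[completeness and soundness]\label{thm:main}
Adopt the plain reading. Let $\chi$ be a causal setting and $\psi$ a named minimal DNF. Then:
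\begin{itemize}
\item[\textup{(i)}] $x$ is a direct NESS-cause of $(\psi,s)$ iff $\Pi(\chi)\vDash\dness(x,h(\psi,s))$.
\end{itemize}
If $\tri(u)$ is a minimal DNF for every $u\in\mathbb U$, then also:
\begin{itemize}
\item[\textup{(ii)}] $x$ is a NESS-cause of $(\psi,s)$ iff $\Pi(\chi)\vDash\ness(x,h(\psi,s))$;
\item[\textup{(iii)}] $y$ is an exogenous occurrence and $x$ is an actual cause of $y$ iff $\Pi(\chi)\vDash\actual(x,y)$.
\end{itemize}
\end{theorem}

The original proof uses the hypothesis on triggering conditions when it applies its Theorem~1 to them, and the hypothesis cannot be omitted. Let $S_0=\{p,q,\neg d\}$, and let the only event be $u\in\mathbb U$, with $\tri(u)=p\vee(p\wedge q)$ and $\eff(u)=\{d\}$. The program reports $(\mathit{ini}_q,-1)$ as a NESS-cause of $(d,1)$. It is not one, because the only backing of $\tri(u)$ is $\{p\}$. On the other hand, the hypothesis only constrains how a context is written. Expanding a formula into a DNF and discarding redundant terms preserves $\vDash$, and hence preserves the trace and all causes.

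Under the strict reading, Example~\ref{ex:overlap} and Proposition~\ref{pro:program} refute soundness. The faulty step in the original argument is the inclusion $C'\subseteq C(t)$ that ends the proof of its Proposition~2: a minimal set of events for one literal need not extend to a minimal set for a conjunction. This example shows the only obstruction. For $t<N$ and $l\in S_{t+1}\setminus S_t$, let
\[
P_t(l)=\{e\in E_t: l\in\eff(e)\}
\]
be the nonempty set of \emph{producers} of $l$. The trace has \emph{nested producers} if $P_t(l')\subsetneq P_t(l)$ for some $t<N$ and some $l,l'\in S_{t+1}\setminus S_t$. This cannot happen when simultaneous events have equal or disjoint effects, as in Example~\ref{ex:pollution}.

\begin{theorem}[the strict reading]\label{thm:strict}
Adopt the strict reading, and keep the other hypotheses of Theorem~\ref{thm:main}. Its three implications from left to right always hold. If the trace has no nested producers, the three converses hold too. If $P_t(l')\subsetneq P_t(l)$, the converses in \textup{(i)} and \textup{(ii)} fail for $\psi=l\wedge l'$, once named, and $s=t+1$.
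\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

For minimal DNFs and chains through exogenous events, the program of \citet{source} computes reachability in a causal graph. Under the plain reading their definitions describe the same reachability, which proves soundness and completeness at once. Under the strict reading the program still finds every cause, and it is sound for all minimal DNFs precisely when the trace has no nested producers. A modelling question remains for those traces: should an event count as a cause when a simultaneous event achieves all that it achieves, and more? The program and the plain reading say that it should, whereas the strict reading can exclude it.

\appendix

\section*{Proof of the Description of Causes by Paths}

\begin{proof}[Proof of Proposition~\ref{pro:paths}]
\emph{Direct NESS-causes.}

$[\Longrightarrow]$ Let $x=(e,t)\in C$ and $C\rightsquigarrow(\psi,s)$, with backing $W$. Every block lies in $S_s$: by (D2) if its time is less than $s$, and by (D1) and $C(s)=\varnothing$ if its time is $s$. So $W\subseteq S_s$. By (D3) and (D4), $t=t_i<s$ for some $i$. By (D1), some $l\in W_i$ disappears from $S_t\triangleright C(t)$ when $e$ is dropped from $C(t)$. Dropping an event creates no new deletion, so $l\in\eff(e)\setminus S_t$. By (D2), $x$ establishes $l$ at $s$, and hence supports $(\psi,s)$.

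$[\Longleftarrow]$ Let $x=(e,t)$ establish at $s$ a literal $l$ of a backing $W\subseteq S_s$. Take the block $\{l\}$ at time $t$ and, unless it is empty, the block $W\setminus\{l\}$ at time $s$. The first block needs $e$ and the second needs no event, so $C=\{x\}$ satisfies (D1)--(D4). We shall use only the following consequence.
\begin{equation}
\text{If $(e,t)$ supports $(\psi,s)$, it lies in some $C\rightsquigarrow(\psi,s)$ with no member earlier than $t$.}\tag{$*$}
\end{equation}

\emph{NESS-causes.}

$[\Longrightarrow]$ We use induction on $s$, for all formulas at once. Let $x\in C'$, in the notation of Definition~\ref{def:ness}. Every member of $C$ supports $(\psi,s)$, so we may assume $x\in D_i$ for some $i$. Then $R(t_i)\neq\varnothing$, so $t_i<s$. By induction, a path goes from $x$ to an occurrence $z$ that establishes at $t_i$ a literal $l$ of a backing $V\subseteq S_{t_i}$ of $\bigwedge_{u\in R(t_i)}\tri(u)$.

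For each $u\in R(t_i)$, choose a backing $V_u\subseteq V$ of $\tri(u)$. The union of the $V_u$ satisfies the conjunction, so it equals $V$ by minimality. Hence $l\in V_u$ for some $u$, and $z\to(u,t_i)$ is an arc. Since $(u,t_i)\in C$ supports $(\psi,s)$, $x$ leads to $(\psi,s)$.

$[\Longleftarrow]$ We use induction on the length of a path from $x$ to an occurrence $y$ that supports $(\psi,s)$. Let $C\ni y$ be given by $(*)$. If the length is zero, take $C'=C$. Otherwise $y=(u,t)$ is exogenous, and $x$ leads to $(\tri(u),t)$ by a shorter path. So $x$ lies in a sufficient set $D$ of NESS-causes of $(\tri(u),t)$. By the implication just proved, all members of $D$ are earlier than $t$, so $D\cap C=\varnothing$. The set $C'=(C\setminus\{y\})\cup D$ therefore has $C\setminus C'=\{y\}$ and $C'\setminus C=D$. It contains $x$, and it satisfies Definition~\ref{def:ness} with $D_i=D$ for $t_i=t$ and $D_i=\varnothing$ otherwise.
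\end{proof}

\section*{Proofs of Completeness and Soundness}

We use three standard facts on finite ground programs whose rules have a single atom as head.
\begin{itemize}
\item A program without negation has one answer set, which consists of the derivable atoms.
\item If the atoms can be ordered so that each head comes after all atoms of its body, there is one answer set. An atom belongs to it iff some rule with that head has its body true in it \citep{apt}.
\item If no head of $Q$ occurs in $P$, the answer sets of $P\cup Q$ are those of the programs $X\cup Q$, where $X$ is an answer set of $P$ taken as facts \citep{splitting}. This also justifies evaluating the input predicates beforehand.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{pro:program}]
Order the atoms of $\pi_{\mathbb A}$ by time. Within a time point, put first the $\holds$ atoms by size of formula, and then $\mathit{triggered}$. Next put $\mathit{overtaken}$ and $\happens$, event by event in an order of decreasing priority. End with $\mathit{apply}$, $\mathit{initiated}$, and $\mathit{terminated}$. Each head comes after its body, so there is one answer set $X$.

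Rule \eqref{r:init} gives $S_0$, rules \eqref{r:neg}--\eqref{r:or} restate the definition of $\vDash$ on a state, rules \eqref{r:trig}--\eqref{r:hap} that of $E_t$, and rules \eqref{r:apply}--\eqref{r:frame} that of $\triangleright$. By induction along the order, $X$ thus contains
\begin{itemize}
\item $\holds(\varphi,t)$ iff $S_t\vDash\varphi$, and $\happens(e,t)$ iff $e\in E_t$;
\item $\mathit{initiated}(e,f,t)$ iff $e\in E_t$ and $f\in\eff(e)\setminus S_t$;
\item $\mathit{terminated}(e,f,t)$ iff $e\in E_t$ and $\neg f\in\eff(e)\setminus S_t$.
\end{itemize}
The program $\pi_{\mathbb C}$ has no negation as failure, and its heads do not occur in $\pi_{\mathbb A}$. So $\Pi(\chi)$ has one answer set $M$, obtained by closing $X$ under $\pi_{\mathbb C}$.

(i) For a literal $l$, a derivation of $\dness(x,h(l,s))$ starts with one of \eqref{r:start}--\eqref{r:startend}, which say that $x$ adds $l$. It continues with steps \eqref{r:carry}, which say that $l$ stays true. So it exists iff $x$ establishes $l$ at $s$. Compound formulas are reached only through \eqref{r:conj}--\eqref{r:lift}, which pass from a literal to a true term containing it, and from a true term to the disjunction. Hence $\dness(x,h(\psi,s))\in M$ iff $x$ establishes at $s$ a literal of a term of $\psi$ contained in $S_s$. A set satisfies $\psi$ iff it contains a term, and no term contains another. The terms contained in $S_s$ are therefore exactly the backings contained in $S_s$.

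(ii) and (iii) A derivation of the atoms in question involves $\ness$ only for $\psi$ and for triggering conditions, to all of which (i) applies. Read $\ness$ as ``leads to'', and $\actual$ as ``has a path of positive length to''. Then \eqref{r:base} is valid by (i), \eqref{r:chain} by concatenation of paths, and \eqref{r:actual} by the definition of an arc. So every derived atom has its path.

Conversely, each arc $x\to y$ gives $\actual(x,y)\in M$, by (i), \eqref{r:base}, and \eqref{r:actual}. Given a path from $x$ to an occurrence that supports $(\psi,s)$, apply \eqref{r:base} at its end, and then \eqref{r:chain} backwards along its arcs. This gives $\ness(x,h(\psi,s))\in M$. Finally, if a path of positive length goes from $x$ to $(u,t)$, then $(u,t)$ is exogenous and $x$ leads to $(\tri(u),t)$. So (ii) and \eqref{r:actual} give $\actual(x,o(u,t))\in M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
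Parts (i) and (ii) are immediate from Propositions~\ref{pro:paths} and~\ref{pro:program}. By Definition~\ref{def:actual} and Proposition~\ref{pro:paths}, $x$ is an actual cause of an exogenous occurrence $(u,t)$ iff it leads to $(\tri(u),t)$, that is, iff a path of positive length goes from $x$ to $(u,t)$. Only exogenous occurrences have incoming arcs, so Proposition~\ref{pro:program} gives (iii).
\end{proof}

\section*{Proof for the Strict Reading}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
A sufficient set under the strict reading is also one under the plain reading. So the implications from left to right follow from Theorem~\ref{thm:main}.

Suppose that there are no nested producers. The proof of Proposition~\ref{pro:paths} needed the plain reading only to obtain $(*)$, so it suffices to prove $(*)$ under the strict reading. Let $x=(e,t)$ establish at $s$ a literal $l$ of a backing $W\subseteq S_s$. Let $r$ be the last time before $s$ with $W\not\subseteq S_r$. Then $r\ge t$, and $W$ is contained in each of $S_{r+1},\dots,S_s$.

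\emph{Case 1: $r>t$.} Since $l\in S_r$, we have $W\setminus\{l\}\not\subseteq S_r$. Since $W\subseteq S_r\triangleright E_r$, there is a minimal $D\subseteq E_r$ with $W\setminus\{l\}\subseteq S_r\triangleright D$. Take the block $W\setminus\{l\}$ at $r$, the block $\{l\}$ at $t$, and $C=(D\times\{r\})\cup\{x\}$.

\emph{Case 2: $r=t$.} For each $l'\in W\setminus(S_t\cup\eff(e))$ we have $e\in P_t(l)\setminus P_t(l')$. As producers are not nested, we can choose an event in $P_t(l')\setminus P_t(l)$. Let $D_0$ consist of these events and $e$. It adds all of $W\setminus S_t$. It deletes no literal of $W$, because whatever it adds lies in the coherent set $S_{t+1}\supseteq W$. So there is a minimal $D\subseteq D_0$ with $W\subseteq S_t\triangleright D$. This set contains $e$, the only producer of $l$ in $D_0$. Take the single block $W$ at $t$, and $C=D\times\{t\}$.

Finally, suppose that $P_t(l')\subsetneq P_t(l)$, and let $e\in P_t(l)\setminus P_t(l')$. The occurrence $(e,t)$ supports $(l\wedge l',t+1)$, so the program derives both its $\dness$ atom and its $\ness$ atom. Let $C\rightsquigarrow(l\wedge l',t+1)$ under the strict reading. Every $t_i$ is at most $t$, and (D2) excludes $t_i<t$ because $l,l'\notin S_t$. So there is a single block, at time $t$. The set $C(t)$ contains a producer $e'$ of $l'$, which also produces $l$, and (D1) gives $C=\{(e',t)\}$. As $e'\neq e$, the occurrence $(e,t)$ is not a direct NESS-cause. Nor is it a NESS-cause, since the recursion in Definition~\ref{def:ness} can only replace $(e',t)$ by earlier occurrences.
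\end{proof}

\end{document}
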